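# Representing nearly conformal maps as flows, with implications for deep compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in every dimension $d$, every quasiconformal homeomorphism of $\mathbb R^d$ whose Jacobian has condition number at most a constant $K_0(d)>1$ is the time-one map of a flow with bounded strain. No smoothness is assumed. It follows that any finite composition of such maps is, for every $m$, a composition of $m$ near-identity layers with condition number $1+O(1/m)$, which is the best possible rate. For $d=2$ the embedding is classical and comes from the Beltrami equation. For $d\ge3$ that equation is overdetermined, and we replace it by a descent method. The main ingredient is a landscape result: a criterion measuring excess strain can be lowered, either to first order on a set of small measure or to second order by an oscillation.

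## 1. Introduction

Residual networks (He et al., 2016) build a map out of many layers, each a small perturbation of the identity. Hardt and Ma (2017) showed that a well-conditioned matrix with positive determinant is a product of $m$ factors within $O(1/m)$ of the identity. Bartlett, Evans and Long (2018) proved a nonlinear version. On a ball, a smooth orientation-preserving bi-Lipschitz map is a composition of $m$ layers with $\|h_i-\mathrm{Id}\|_L=O(\log m/m)$. Their constant depends on second derivatives, which have no counterpart in the linear result. This leaves the question of whether conditioning alone gives the rate $1/m$, at which the layers become the time steps of a flow.

Without smoothness, the Lipschitz seminorm is too strict a measure. A planar layer with $\|h_i-\mathrm{Id}\|_L<1$ turns every chord by less than $\pi/2$. So no finite composition of such layers equals the spiral $z\mapsto ze^{i\epsilon\log|z|}$, however small $\epsilon>0$ is. We therefore measure a layer by the condition number of its Jacobian.

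The question then becomes a classical one about quasiconformal maps. Reimann (1976) showed that a vector field with bounded strain generates a flow of quasiconformal maps; see also Ahlfors (1976). In the plane every quasiconformal map arises in this way, because the Beltrami equation can be solved. For $d\ge3$ there is no such existence theory. Even the weaker question of Gehring, whether quasiconformal maps factor into maps of small dilatation, has a long history:

- Fletcher and Markovic (2012) factored $C^1$ diffeomorphisms of spheres.
- David, Romney and Schul (2024) factored bi-Lipschitz maps off a set of small measure.
- He and Liu (2019) showed that minimal factorizations need not exist.
- McMillan (2026) found topological obstructions on some closed manifolds.

We know of no published factor-count bound, or flow embedding, that covers all maps of small dilatation in a dimension $d\ge3$.

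Our first result is that every map of sufficiently small dilatation is generated by a flow, in every dimension. As a consequence, a single factorization of a map into well-conditioned layers already implies factorizations at the rate $1/m$.

Our second result drives the first. We write the map as a long composition of layers supported on smaller and smaller sets. Running all these layers at once makes their strains add up, so the strain must be removed as it accumulates. We show that a criterion for excess strain has no bad critical points of the relevant kind. This parallels the landscape theorem of Bartlett, Evans and Long, although here second variations are essential.

Several ideas come from earlier work. Our oscillation is modeled on the example by which Iwaniec (1998) showed that the linear dilatation is not lower semicontinuous. Its second harmonic is as in the corrugations of Nash (1954) and Kuiper (1955). Lemma 8 is a quantitative form of an argument of De Philippis and Rindler (2016); compare De Masi and Marchese (2026). Lemma 4 is a standard stopping-time construction.

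## 2. Notation and Definitions

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, the operator norm and Lebesgue measure, and $\|\cdot\|_L$ for the Lipschitz seminorm. Let $A:B=\operatorname{tr}(A^TB)$, $a\otimes b=ab^T$ and $\operatorname{cond}A=|A||A^{-1}|$. The positive constants $c,C$ may change from line to line. They depend only on $d$ and on the number $\eta$ of Theorem 1, unless we say otherwise.

A homeomorphism $h\in W^{1,d}_{\rm loc}(\mathbb R^d;\mathbb R^d)$ is *$K$-quasiconformal* if $\det Dh>0$ and $\operatorname{cond}Dh\le K$ almost everywhere. Such maps are quasisymmetric (Väisälä, 1971). They satisfy $|h(E)|/|h(B)|\le C_K(|E|/|B|)^{c_K}$ for subsets $E$ of a ball $B$ (Gehring, 1973).

The *strain* $Sv$ of a vector field $v$ is the traceless symmetric part of $Dv$. A *flow with strain at most $\eta$* solves $\partial_th_t=v_t\circ h_t$ on $[0,1]$ with $h_0=\mathrm{Id}$. Here $v_t$ is measurable in $t$, continuous in $x$ and uniformly $O(|x|\log|x|)$ at infinity, and $|Sv_t|\le\eta$ in the sense of distributions. By Reimann's theorem the solution is unique, and $h_t\circ h_{t'}^{-1}$ is $e^{C_d\eta|t-t'|}$-quasiconformal.

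For an open set $V\ne\mathbb R^d$, let $r_V(x)=\operatorname{dist}(x,\mathbb R^d\setminus V)$. An open set $V'\subset V$ is *$\delta$-thin in $V$* if $|V'\cap B|\le\delta|B|$ for every ball $B$ not contained in $V$. We use three consequences.

- We have $r_{V'}\le C\delta^{1/d}r_V$.
- By the Vitali covering lemma, $n$ successive $\delta$-thin inclusions compose to a $(C\delta)^n$-thin inclusion.
- A $K$-quasiconformal map takes $\delta$-thin inclusions to $C_K\delta^{c_K}$-thin ones.

A map $u$ is *$\Lambda$-regular on $V$* if $|D^ju|\le\Lambda|Du|\,r_V^{1-j}$ on $V$ for $j=2,3$. Passing to a $\delta$-thin subset multiplies $\Lambda$ by $C\delta^{1/d}$. If $u$ is also quasiconformal, then $|Du|$ is comparable to $(r_{u(V)}\circ u)/r_V$. So compositions and inverses of such maps are $C\Lambda$-regular on the corresponding sets, where $C$ depends on the dilatation and on an upper bound for $\Lambda$.

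## 3. Representation

**Theorem 1.** *For every $d\ge2$ and $\eta>0$ there is a $K_0>1$ such that every $K_0$-quasiconformal map of $\mathbb R^d$ is the time-one map of a flow with strain at most $\eta$.*

**Corollary 2.** *Let $K_0$ be the constant for $\eta=1$. For a homeomorphism $h$ of $\mathbb R^d$, the following are equivalent.*

1. *$h$ is a finite composition of $K_0$-quasiconformal maps.*
2. *$h$ is the time-one map of a flow with bounded strain.*
3. *For every $m$, $h=h_m\circ\cdots\circ h_1$, where each $h_i$ is $(1+O(1/m))$-quasiconformal and $|h_i(x)-x|=O(1/m)$ on bounded sets.*

To get 2 from 1, concatenate the flows. To get 3 from 2, cut time into $m$ equal steps. Clearly 3 implies 1. Condition numbers are submultiplicative, so the rate $1/m$ is optimal unless $h$ is a similarity.

The theorem applies in particular to every orientation-preserving bi-Lipschitz map with constant at most $\sqrt{K_0}$. To prove it, we prove the following special case. Its point is that nothing depends on $J$.

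**Theorem 3.** *For every $\eta>0$ there are $R,\delta,\epsilon$ with the following property. Let $\Omega_0\supset\dots\supset\Omega_J=\emptyset$ be bounded open sets, with a chain of $R$ $\delta$-thin inclusions from each $\Omega_k$ to $\Omega_{k+1}$. Let $u_0,\dots,u_{J-1}$ be maps such that*

- *$u_k=\mathrm{Id}$ off $\Omega_k$, and $\|u_k-\mathrm{Id}\|_L\le\epsilon$;*
- *$u_k$ is $\epsilon$-regular on $\Omega_{k+1}$;*
- *$u_0\circ\cdots\circ u_k$ is $(1+\epsilon)$-quasiconformal.*

*Then $u_0\circ\cdots\circ u_{J-1}$ is the time-one map of a flow with strain at most $\eta$, whose velocity is Lipschitz and compactly supported.*

The next lemma is proved in Appendix A. Let $\varphi_s$ be a smooth even mollifier supported in $B(0,s)$.

**Lemma 4.** *Given $R,\delta,\epsilon$, there is a $K_0>1$ with the following property. For every $K_0$-quasiconformal $h$ and every $n$, there are data as in Theorem 3 with $\Omega_0=B(0,n)$ and*
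$$u_0\circ\cdots\circ u_{J-1}=g_n^{-1}\circ(h*\varphi_{1/n}).$$
*Here $g_n$ is a $(1+\epsilon)$-quasiconformal diffeomorphism that is $1$-regular on $\Omega_0$.*

To see that Theorem 1 follows, apply Theorem 3 with $\eta/2$ for each $n$. The compositions are uniformly quasiconformal, equal the identity off $B(0,n)$, and move the origin by $O(\epsilon n)$. So they take each fixed ball to a set of diameter $o(n)$, well inside $\Omega_0$, on which $g_n$ is asymptotically affine. After normalization by similarities, a subsequence therefore converges to $T^{-1}\circ h$, where $T$ is affine with condition number at most $1+\epsilon$.

Compose each flow on the left with a path of similarities, which does not change the size of the strain. Choose this path so that, on the unit ball, the velocity has mean zero and the mean of its derivative is symmetric and traceless. That derivative is a constant plus a singular integral of the strain, so it is bounded in BMO. The velocities thus share a log-Lipschitz modulus and a growth bound.

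A subsequence of the velocities converges weakly in $t$. By Osgood uniqueness, the flows converge locally uniformly. Hence $T^{-1}\circ h$ is, up to a similarity, the time-one map of a flow with strain at most $\eta/2$. Follow this by a flow of affine fields, and double the speed.

## 4. No bad critical points for the strain

We measure strain in a norm that ignores the middle of the spectrum. It is constructed in Appendix B.

**Lemma 5.** *There is an orthogonally invariant norm $N$ on traceless symmetric matrices, of class $C^3$ away from $0$, such that $N(S)\le4$ implies $|S|\le\eta$. For $S\neq0$, the gradient $\sigma=\nabla N(S)$ commutes with $S$, and for unit vectors $\nu$,*
$$S\sigma\ge cN(S)\sigma^2,\qquad N(S)\,D^2N(S)[\nu\otimes\nu,\nu\otimes\nu]\le C|\sigma\nu|^{1/2}.$$

We apply $N$ to a general matrix through its traceless symmetric part.

A *trajectory* is a Lipschitz path $A:[0,1]\to SL_d$ with $A(0)=I$ and
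$$W(t):=N(\dot AA^{-1})\le4.$$
Then $A$ and $A^{-1}$ are bounded, and $G=A^TA$ is $C$-Lipschitz. Let $S$ be the symmetric part of $\dot AA^{-1}$, and let $\sigma=\nabla N(S)$. One should think of $A(t)$ as $Dh_t(x)$, rescaled to have determinant one.

Fix an interval $I\subset[0,1]$ and a smooth nondecreasing $\psi$ that vanishes on $[0,1/2]$. The criterion is
$$U=\int_I\psi(W)\,dt.$$
For a Lipschitz matrix function $X(t)$, let $U'[X]$ and $U''[X]$ be the derivatives at $\theta=0$ of the criterion for $A(I+\theta X)$. Put $p=\psi'(W)$ and $\Pi=pA^T\sigma A^{-T}$. Then
$$U'[X]=\int_I\Pi:\dot X .$$
For $X=\alpha(t)\otimes\xi$, the matrix $\dot AA^{-1}$ changes by exactly $\theta Y/(1+\theta\,\alpha\cdot\xi)$, where $Y=A\dot\alpha\otimes A^{-T}\xi$. Therefore
$$U''[\alpha\otimes\xi]=\int_ID^2(\psi\circ N)[Y,Y]-2\int_I(\dot\alpha\cdot\Pi\xi)(\alpha\cdot\xi).\tag{1}$$

Let $\mathcal A\subset[0,1]$ be a measurable set of allowed times. A *profile* is a Lipschitz function of $t$ whose derivative has norm at most $1$ and vanishes off $\mathcal A$. Let $C_0$ be the constant of Lemma 8 below. An *open $\zeta$-move using $\mathcal A$* is one of the following.

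- **First order.** A matrix profile $B$ with $U'[BP]\le-\zeta$ for every constant matrix $P$ with $|P|\le C_0$ and $\operatorname{tr}P\ge1$.
- **Second order.** A vector $\xi$ with $1/2\le|\xi|\le2$, and vector profiles $\alpha,\beta$, such that
$$U'[\alpha\otimes\xi]=0,\qquad U''[\alpha\otimes\xi]\le-\zeta,\qquad U'[\beta\otimes\xi]\ge\zeta.$$

It is a *$\zeta$-move* if in addition its profiles vanish at $t=0$ and $t=1$.

By (1), adding a constant to $\alpha$ does not change $U''$ when $U'=0$. So an open move can be *closed* on any set $F$ of positive measure lying on one side of $I$: we cancel the net change of each profile on $F$, and rescale. This multiplies $\zeta$ by at least $c|F|^2$.

**Theorem 6.** *Let $\mathcal A\subset I$.*

*(a) Let $\kappa$ be small. Suppose that the first three derivatives of $\psi$ are bounded by $1/\kappa$, that $\psi'\le\kappa^2$ on $[0,1]$, and that*
$$|\{t\in\mathcal A:p\ge\kappa\}|\ge C|I\setminus\mathcal A|+\kappa.$$
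*Then there is an open $\kappa^C$-move using $\mathcal A$.*

*(b) Let $I=[0,1]$ and let $\lambda$ be large. Suppose that $W\ge1$, $e^{-2\lambda}\le p\le1$ and $|\psi''(W)|\le\lambda p$ on $\mathcal A$, and that*
$$|I\setminus\mathcal A|+|G(1)-I|\le\lambda^{-C}.$$
*Then there is a $\zeta$-move using $\mathcal A$, where $\zeta>0$ depends only on $\lambda$.*

We begin with the part of the proof common to both cases. Let $\bar\Pi$ be $0$ in case (a), and the mean of $\Pi$ over $\mathcal A$ in case (b). Put
$$\Gamma=\int_{\mathcal A}(\Pi-\bar\Pi)^T(\Pi-\bar\Pi).$$
If $\Gamma\ge\zeta_0I$, then $\dot B=-(\Pi-\bar\Pi)\Gamma^{-1}1_{\mathcal A}$ gives $U'[BP]=-\operatorname{tr}P$. A multiple of $B$ is then a first-order move. We take $\zeta_0$ to be a high power of $\kappa$ in (a), and sufficiently small in terms of $\lambda$ in (b).

We may therefore assume that some unit vector $\xi_0$ satisfies
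$$\int_{\mathcal A}|(\Pi-\bar\Pi)\xi_0|^2<\zeta_0.\tag{2}$$
Put $\nu=A^{-T}\xi_0$, and define quadratic forms
$$Q_t(e)=-p\,\frac{\langle A^{-T}e,\sigma A^{-T}e\rangle}{|\nu|^2}.$$
Since $\sigma$ is traceless and $\sigma:S=W$,
$$|Q_t|\asymp p,\qquad \operatorname{tr}(Q_tG_t)=0,\qquad \operatorname{tr}(Q_t\dot G_t)=-2pW/|\nu|^2.\tag{3}$$
In particular, $Q_t$ is at least $cp$ on a fixed fraction of the unit sphere, and at most $-cp$ on another.

A *descent* for a unit vector $e$ is a pair of sets $B,B'\subset\mathcal A$ with $B$ preceding $B'$. It has *size* $b$, *weight* $P$ and *margin* $m\le1$ if both sets have measure at least $b$, if $p\le P$ on them, and if
$$\inf_BQ_t(e)-\sup_{B'}Q_t(e)\ge mP.$$
Its *span* is the interval from the start of $B$ to the end of $B'$.

**Lemma 7.** *Consider a descent for $e$. Let $\Lambda\ge1$ and $0<s^2\le cmb/\Lambda$, and suppose that on $B\cup B'$,*
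$$|\psi''|\le\Lambda P,\qquad p|\sigma\nu|^{1/2}+|\psi''||\sigma\nu|^2\le s^4P.\tag{4}$$
*Put $\xi=\xi_0+se$. There is an $\alpha$, with $\dot\alpha$ supported on $B\cup B'$ and $|\dot\alpha|\le C/b$, such that $\alpha\cdot\xi=0$ outside the span and*
$$U''[\alpha\otimes\xi]\le-s^2mP/2.$$
*The net change of $\alpha$ is at most $C$ times the length of the span.*

**Proof.** Let $z$ rise at a constant rate from $0$ to $1$ on $B$, fall back at a constant rate on $B'$, and be constant elsewhere. With $\nu'=A^{-T}e$, set
$$\dot\alpha=\dot z\,\frac{G^{-1}(\xi_0-se)}{|\nu|^2-s^2|\nu'|^2}.$$
Then $\alpha\cdot\xi=z$, and the symmetric part of $Y$ is
$$\dot z\,\frac{\nu\otimes\nu-s^2\nu'\otimes\nu'}{|\nu|^2-s^2|\nu'|^2}.$$
By Lemma 5 and (4), the first integral in (1) is at most $C\Lambda s^4P/b$. Also $\dot\alpha\cdot\Pi\xi=\dot z\,(s^2Q_t(e)+O(s^4P))$, so the second term in (1) is at most $-s^2mP+Cs^4P$. The last claim holds because $\int\dot z=0$ and $G$ is Lipschitz. ∎

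Suppose several descents for the same $e$ have disjoint spans, and use the same $s$ for all of them. By (1),
$$U''\Big[\sum x_i\alpha_i\otimes\xi\Big]=\sum x_i^2\,U''[\alpha_i\otimes\xi].$$
So we may impose linear conditions on the $x_i$ and keep $U''$ negative. Consecutive descents that share a set can be separated by cutting that set in half.

**Proof of Theorem 6(a).** Since $\psi'\ge0$, we have $|\psi''|\le\kappa^{-C}\sqrt{\psi'}$. So by (2), after discarding a set of measure much less than $\kappa$, condition (4) holds for any prescribed power $s=\kappa^C$, provided $\zeta_0$ is a high enough power of $\kappa$.

The profiles need not vanish at the ends of $I$. We may therefore use each end as one set of a descent, with $Q=0$ there: the function $z$ simply starts or ends at $1$. Two descents then give a move. We choose $(x_1,x_2)$ to make $U'=0$. For $\beta$ we take $\dot\beta=\Pi\xi/|\Pi\xi|$ on a set of a descent where $|Q_t(e)|\ge mP/2$.

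Cut $I$ into intervals of length at most $\kappa^4$, and the space of forms into cells of diameter $\kappa^{C'}$, for a large constant $C'$. Group the times by their interval and by the cell of $Q_t$. Discard the groups of measure less than a high power of $\kappa$, so that the total discarded is still much less than $\kappa$.

Let $t_1$ and $t_3$ be remaining times with $p\ge\kappa$, in the first and last intervals that contain such times. We claim that some remaining time $t_2$, either equal to $t_3$ or in an interval strictly between these two, has $|Q_{t_2}-Q_{t_1}|\ge\kappa^3$.

Suppose not. By (3), $\operatorname{tr}(Q_{t_1}\dot G_t)\le-cp(t_1)$ at all remaining times in those intervals. It is at most $Cp(t_1)$ at every time. Integrating and using the hypothesis gives $\operatorname{tr}(Q_{t_1}G_{t_3})\le-c\kappa^2$. This contradicts $\operatorname{tr}(Q_{t_3}G_{t_3})=0$.

Write $Q_i=Q_{t_i}$. We show that, for some $e$, the sequence
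$$0,\ Q_1(e),\ Q_2(e),\ Q_3(e),\ 0$$
has two strict drops. If $Q_3=Q_1$, this holds for any $e$ at which $Q_1$ and $Q_2-Q_1$ are nonzero.

Otherwise, consider the nonzero forms $Q_1$, $Q_3-Q_1$ and $-Q_3$, whose sum is zero. Suppose that no two are negative at the same point. Each zero of the indefinite form $Q_1$ is a limit of points where $Q_1<0$. So the other two forms are nonnegative on its null cone, and hence vanish there. They are thus multiples of $Q_1$. Two of the three multiples have the same sign, and $Q_1$ takes both signs, which is a contradiction.

After scaling, the triples with $|Q_i|\le1$ and with $Q_1,Q_3$ traceless for bounded positive definite matrices lie in a compact semialgebraic family of the same kind. The size of the second largest drop, maximized over unit $e$, is a continuous semialgebraic function on it. We have shown that this function is positive unless $|Q_1||Q_3||Q_2-Q_1|=0$. By the Łojasiewicz inequality (Bochnak et al., 1998), it is at least $\kappa^C$ for our triple. If $C'$ is large, the groups of $t_1,t_2,t_3$ give the two descents. ∎

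**Proof of Theorem 6(b).** We regard time as a circle. Write $\omega=\lambda^{-C}$ for the bound in the hypothesis. Every other quantity chosen below is at least a fixed power of $1/\lambda$, so $\omega$ can be taken smaller than any needed power of them.

*Step 1: the direction in (2) is nearly a kernel.* Let $\xi$ satisfy (2) in place of $\xi_0$. Put $y=\bar\Pi\xi$ and $\nu_\xi=A^{-T}\xi$. Up to an error that tends to $0$ in $L^2(\mathcal A)$ with $\zeta_0$, we have $p\sigma\nu_\xi=A^{-T}y$. By Lemma 5, up to a similar error,
$$\frac d{dt}\,\xi\cdot G^{-1}y=-2\langle\nu_\xi,SA^{-T}y\rangle\le-cp|\sigma\nu_\xi|^2\le-c|y||\sigma\nu_\xi|\quad\text{on }\mathcal A.$$
Off $\mathcal A$ the derivative is $O(|y|)$, and the total change over $[0,1]$ is $O(\omega|y|)$. So, for small $\zeta_0$,
$$\int_{\mathcal A}|\sigma\nu_\xi|\le C\omega.\tag{5}$$
(If $|y|$ is comparable to the errors, (5) follows directly from $p\ge e^{-2\lambda}$.)

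Discard the times with $|\sigma\nu|>\sqrt\omega$. Then (4) holds, with $\Lambda=\lambda$, for all the descents below.

Given a descent, $\xi=\xi_0+se$ cannot also satisfy (2). Otherwise (5) for $\xi_0$ and for $\xi$ would give $s\int|\sigma\nu'|\le C\omega$, whereas $|\sigma\nu'|\ge cm$ on one set of the descent. So a multiple of $\dot\beta=(\Pi-\bar\Pi)\xi\,1_{\mathcal A}$ supplies $\beta$, and only $\alpha$ remains to be found.

There are two ways to find it.

- *(i) There are $d+2$ descents for the same $e$ with disjoint spans.* Their weights may differ. We impose the $d+1$ linear conditions $\int\dot\alpha=0$ and $U'=0$.
- *(ii) There are two such descents with weight $P$, margin $m$, size $b$ and spans at most $2\ell$, where $m^2b\ge C\lambda^2\ell^2$.* We also require that $p\le P$ on a set of remaining times of measure $1/2$ outside the spans, and that $|G(1)-I|\le\ell$. Take $s^2=cmb/\lambda$, and cancel the net change of each $\alpha_i$ on that set. This net change is $O(\ell)$ and orthogonal to $\xi$, so it adds at most $C\lambda P\ell^2$ to $U''$ for a unit vector $(x_1,x_2)$. Then impose $U'=0$.

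Assume that (i) never occurs, with the sizes and margins considered below.

*Step 2: the weights form boundedly many clusters.* Group the times by the integer part of $\log p$, and by the value of $Q_t/p$ to within a small constant. There are $O(\lambda)$ groups. Discard the groups of measure below a high power of $1/\lambda$.

Suppose that $k$ remaining groups have weights pairwise separated by a large constant factor. Pass to subsets lying in disjoint intervals, and pair them off in order of time. In each pair the larger form dominates, so the pair is a descent with margin $c$ for a fixed fraction of all $e$. For large $k$ this gives (i).

Hence the remaining weights lie in boundedly many intervals of bounded ratio. Order these clusters from the top, and fix thresholds $\kappa_1\ll\kappa_2\ll\cdots$, each a high power of the next divided by $\lambda$, the last being a small constant. Take the first cluster whose measure exceeds its threshold $\kappa$. Let $P$ be its largest weight, and discard the clusters above it.

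We now have $p\le P$ at all remaining times, and $\int p\ge c\kappa P$ over them. The discarded set has measure at most $\ell^2$, where $\ell=(\kappa/\lambda)^{C}$ for as large a fixed $C$ as we wish.

*Step 3: two large descents.* Cut the circle into intervals $J_i$ of length $\ell$. Group the times by their interval and by $Q_t/P$ to within $\ell^2$. Discard the small groups, of total measure at most $\ell^2$.

Call $i$ a *jump* if $|Q_t-Q_{t'}|>\ell^{9/10}P$ for some remaining $t\in J_i$ and $t'\in J_{i+1}$. By (3), $\operatorname{tr}((Q_t-Q_{t'})G_t)=O(\ell P)$. So a jump is a descent for a fixed fraction of all $e$, and there are at most $C$ jumps.

Choose remaining times $t_i\in J_i$ such that $Q_t$ is within $c'\kappa^3P$ of $Q_{t_i}$ on a subset of $J_i$ of measure at least $\kappa^C\ell$. Here $c'$ is a small constant. Put $\Delta_i=Q_{t_{i+1}}-Q_{t_i}$. By (3),
$$\operatorname{tr}(\Delta_iG_{t_{i+1}})=-\operatorname{tr}\big(Q_{t_i}(G_{t_{i+1}}-G_{t_i})\big).$$
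Write $\sum'$ for a sum over the indices that are not jumps. Comparing with $-\int\operatorname{tr}(Q_t\dot G_t)$ gives
$$\sum\nolimits'\operatorname{tr}(\Delta_iG_{t_{i+1}})\ge c\kappa P.$$

For each unit $e$, at most $C$ indices have $\Delta_i(e)<-\ell^{3/2}P$, because (i) fails. So the negative parts satisfy $\sum'\Delta_i(e)_-\le C\ell^{1/2}P$. Also, $\operatorname{tr}(\Delta G)$ is at most a constant times the spherical mean of $\Delta(e)_+$. Thus the form $H=\sum'\Delta_i$ satisfies
$$H\ge-C\ell^{1/2}P\,I,\qquad\operatorname{tr}H\ge c\kappa P.$$

The $\Delta_i$ over the jumps sum to $-H$. So some jump $j$ has $|\Delta_j|\ge c\kappa P$. Within $O(\ell P)$ of $\Delta_j$ is a form $\Delta$ with $\operatorname{tr}(\Delta G_{t_j})=0$. This form vanishes on some basis $e_1,\dots,e_d$ with $\sum e_k\otimes e_k=G_{t_j}$, and $H(e_k)\ge c\kappa P$ for some $k$.

Move $e_k$ by a small multiple of $\kappa$ along the most negative eigenvector of $\Delta$, with the sign that makes the cross term nonpositive. We obtain an $e$ with
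$$\Delta_j(e)\le-c\kappa^3P,\qquad H(e)+\Delta_j(e)\ge c\kappa P.$$
So another jump has $\Delta_i(e)\le-c\kappa P$. These two descents have margin $c\kappa^3$, size $\kappa^C\ell$ and spans at most $2\ell$. Hence (ii) applies. ∎

## 5. Lowering the strain on a thin set

A *path* is the flow $h_t$ of a compactly supported Lipschitz velocity field whose strain
$$W(t,x)=N\big(Dv_t(h_t(x))\big)$$
is at most $4$. All maps in all paths are uniformly quasiconformal. A path is *$\Lambda$-regular on $V$* if each $h_t$ is, and if $|\nabla_x\partial_tG|\le\Lambda/r_V$. Here $G(t,x)$ comes from the trajectory at $x$. For such a path, put
$$\bar W(t,x)=\sup\{W(t,y):|y-x|\le r_V(x)/2\}.$$

We will repeatedly replace $h_t$ by $h_t\circ b_t$, where $b_t=\mathrm{Id}$ off $V$, and pass to a thin subset $V'$. On $V'$ we will have $|b_t(x)-x|\le r_V(x)/4$. Primes denote the new path.

If $\partial_tb$ and $\partial_tDb$ vanish at $(t,x)$, we call $b$ *stationary* there, and then $W'(t,x)=W(t,b_t(x))$. The replacement has *ceiling* $w$ if $W'\le w$ almost everywhere that $b$ is not stationary. In that case
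$$\bar W'\le\max(\bar W,w)\quad\text{on }V'.\tag{6}$$

First-order moves are made possible by the next lemma, proved in Appendix C.

**Lemma 8.** *If $V'$ is $\delta$-thin in $V$ and $\delta$ is small, there is a vector field $Y$ on $V$ with $|DY|\le C_0$ and $|Y|\le C\delta^{1/d}r_V$. On $V'$ it is smooth, with $\operatorname{div}Y\ge1$ and $|D^jY|\le Cr_{V'}^{1-j}$ for $j=2,3$.*

Let $\Lambda_0$ be a large constant, fixed in Section 6.

**Lemma 9.** *For small $\zeta$ there are $g,\delta\in[\zeta^C,\zeta]$ with the following property. Let $V_0\supset V_1\supset V_2$ be $\delta$-thin inclusions, and let $h$ be a path that is $\Lambda_0$-regular on $V_0$, with $W\le7/2$. Let the first three derivatives of $\psi$ be bounded by $1/\zeta$. To each $x$ in a set $E\subset V_0$ assign a $\zeta$-move for the trajectory at $x$, using a set $\mathcal A(x)$.*

*Then there are maps $q_t$, equal to the identity off $V_0$ and for $t=0,1$, such that $h'_t=h_t\circ q_t$ is $\zeta$-regular on $V_2$ and:*

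1. *$|q_t(x)-x|\le\zeta r_{V_0}(x)$ and $|W'-W|\le\zeta$;*
2. *$q$ is stationary at $(t,x)$ unless $t\in\mathcal A(y)$ for some $y\in E$ with $|W(t,y)-W(t,x)|\le\zeta$;*
3. *$U'\le U+\zeta g$ on $V_2$, and $U'\le U-g$ on $V_2\cap E$, where $U'$ is the criterion for $h'$.*

**Proof.** Let $\varrho$ be a high power of $\zeta$. Cover $V_0$ by cubes whose side is a much higher power of $\zeta$ times $r_{V_0}$. Take cutoffs $\chi_k$ that equal $1$ on the cubes. Split the cubes into $C$ colors, so that cutoffs of one color have disjoint supports. Give each cube that meets $E$ the move of one of its points in $E$.

Treat the second-order moves one color at a time. On a cube with move $(\xi,\alpha,\beta)$, precompose with
$$x\mapsto x+\varrho\chi_k\,(\alpha-a_1(x)\beta)\,\frac{\sin(\tau\xi\cdot x)}{\tau}+\varrho^2\chi_k^2\,a_2\,\beta\,\frac{\sin(2\tau\xi\cdot x)}{4\tau}.$$
The coefficient $a_1(x)$ is a mollification of $U'[\alpha\otimes\xi]/U'[\beta\otimes\xi]$, computed for the current path at $x$. It is $O(\zeta^{-C}\varrho)$, since earlier colors change $G$ and $\dot G$ by $O(\varrho)$. The constant $a_2$ is $-U''[\alpha\otimes\xi]/(2U'[\beta\otimes\xi])$, computed at the chosen point. The wavelength $1/\tau$ is $r_{V_0}$ times a power of $\zeta$ that increases rapidly with the color.

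Put $\vartheta=\cos(\tau\xi\cdot x)$. Up to errors smaller than any prescribed power of $\zeta$, the trajectory at $x$ is multiplied on the right by
$$I+\varrho\chi_k\vartheta\,(\alpha-a_1\beta)\otimes\xi+\varrho^2\chi_k^2a_2(\vartheta^2-\tfrac12)\,\beta\otimes\xi.$$
These errors, in $G$ and $\dot G$, come from differentiating the amplitudes and from the displacement of $x$. By Taylor's formula the criterion changes by
$$\tfrac12\varrho^2\chi_k^2\big(\vartheta^2-(\vartheta^2-\tfrac12)\big)U''[\alpha\otimes\xi]+O(\zeta^{-C}\varrho^3)\le-\tfrac14\zeta\varrho^2\chi_k^2+O(\zeta^{-C}\varrho^3).$$
After all the colors, the path is $\zeta^{-C}$-regular on $V_0$.

For the first-order moves, take $Y$ from Lemma 8 for $V_1\subset V_0$, and precompose with
$$x\mapsto x+\varrho^2\sum_k\chi_k(x)B_k(t)Y(x).$$
If $\delta$ is a high enough power of $\zeta$, the trajectory is multiplied by $I+\varrho^2\sum\chi_kB_kDY$, up to negligible errors. On $V_1$ the criterion changes by at most $-\zeta\varrho^2\sum\chi_k+O(\zeta^{-C}\varrho^3)$. The result is $C$-regular on $V_1$, and so $\zeta$-regular on $V_2$. Take $g=\zeta\varrho^2/8$. ∎

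Repeating this lemma lowers the criterion, but it could raise the strain without bound at a few times. We prevent this with a barrier that rises slowly.

Fix a small $\mu$, and $\lambda$ between $C_*\log(1/\mu)$ and $2C_*\log(1/\mu)$, where $C_*$ is a large constant. Let $\psi_0$ be smooth and convex, with $\psi_0=0$ on $[0,1/2]$ and
$$\psi_0'(W)=\big(1+e^{-\lambda(W-2)}\big)^{-1}\quad\text{for }W\ge1.$$
On $[1/2,1]$, let $\psi_0'$ be this function times a fixed increasing cutoff. Then $\psi_0\le4\psi_0'$ on $[0,4]$. Let $\phi$ be a smooth nondecreasing ramp from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$, with $\phi'\ge1$ on $[1/4,7/8]$.

A *campaign* has a *window* $I$, a *wall* $w\in[5/2,3]$, a *forbidden set* $Z\subset[0,1]$ and $n$ rounds. In round $r$, put
$$w_r=w+\frac{r\mu^2}{2n},\qquad\psi=\psi_0+\phi\Big(\frac{W-w_r}{\mu^5}\Big),\qquad\mathcal A(x)=\{t\in I\setminus Z:W(t,x)\le w_r+\mu^5/2\}.$$
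Apply Lemma 9, with $E$ the set of all points where a $\zeta$-move exists. There are two kinds of campaign.

- In a *closed* campaign, $I=[0,1]$ and the moves use $\mathcal A(x)$. We assume that initially $|G(1)-I|+|Z|+\int\psi_0(W)\le\mu^{1/3}$ at every point.
- In an *open* campaign, the moves use $\mathcal A(x)\cup F(x)$, where $F(x)$ is a given set of measure at least $\mu$ on one side of $I$. Between rounds, the path may also be precomposed with maps that do not depend on $t\in I$.

**Lemma 10.** *There are $\zeta\le\mu^6$ and $n$ such that a campaign has ceiling $w+3\mu^2/4$ at the times in $I$, and ends with*
$$\int_I\psi_0(W(t,x))\,dt\le C\big(|\{t\in I:\bar W_0(t,x)>w\}|+|Z\cap I|+\mu^2\big).$$
*Here $\bar W_0$ refers to the start of the campaign. For open campaigns, $\zeta\ge\mu^C$ and $n\le\mu^{-C}$.*

**Proof.** Take $n=\lceil50/g\rceil$. Round $r$ has ceiling $w_r+\mu^5/2+2\zeta$ on $I$, which gives the first claim.

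We next show that a move exists whenever
$$U\ge C(|I\setminus\mathcal A|+\mu^2).\tag{7}$$
Since $\psi_0\le4\psi_0'$, (7) implies the hypothesis of Theorem 6(a), with $\kappa$ a fixed power of $\mu$, provided $C_*$ is large. In an open campaign we close the resulting move on $F(x)$.

In a closed campaign, $U\le C\mu^{1/3}$ throughout, because the rounds raise $U$ by at most $n\zeta g\le\mu^2$ in total. So the set $Z\cup\{W>w_r\}$ has measure $O(\mu^{1/3})$, which is smaller than any fixed power of $1/\lambda$. If $\mathcal A\cap\{W<1\}$ has measure at most $\lambda^{-C}/2$, Theorem 6(b) applies to $\mathcal A\cap\{1\le W\le w_r\}$.

Otherwise, some interval of length $\mu^3$ contains a subset $F$ of $\mathcal A\cap\{W<1\}$ with $|F|\ge\mu^4$. Theorem 6(a) applies to one of the two complementary intervals, and we close its move on $F$. There, $\psi'$ and $\psi''$ are $O(\lambda e^{-\lambda})$. For large $C_*$ this is negligible against every power of $\mu$ in the move. Subtracting a tiny multiple of $\beta$ from $\alpha$ restores $U'[\alpha\otimes\xi]=0$.

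Now follow a final point $x$ back through the rounds. Precomposition with a map that does not depend on $t\in I$ only changes the point at which $U$ is evaluated. Put $m=|\{t\in I:\bar W_0(t,x)>w\}|$. By (6), the times in $I$ with $W>w_r+3\mu^5/4$ have measure at most $m$. So in each round, one of three things happens.

1. The times with $w_r+\mu^5/2<W\le w_r+3\mu^5/4$ have measure at least $\mu^2$. Then raising the wall lowers $U$ by at least $\mu^2\cdot\mu^2/(2n\mu^5)\ge50/n$.
2. Condition (7) holds. Then the move lowers $U$ by at least $g\ge50/n$.
3. We have $U\le C(m+|Z\cap I|+\mu^2)$.

Initially $U\le4$, and the total increase is at most $\mu^2$. So the third case occurs in some round, and the bound persists to the end. ∎

At the end of a campaign, $W(t,\cdot)$ is nearly constant on the balls defining $\bar W$, for $t\in I$. So the bound in Lemma 10 also holds for the measure of the *residue*
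$$\{t\in I:\bar W(t,x)>2.4\}.$$

## 6. Proof of Theorem 3

We add the layers $u_k$ one at a time, and run campaigns as we go. Each campaign leaves a residue and raises its wall a little. A rarer and more accurate campaign then removes the residue, so that the wall can be lowered again.

Level $j\ge1$ has parameters
$$\mu_j=\mu_1M^{1-j},\qquad\rho_j=\lceil1/\mu_j\rceil,\qquad c_j=3-2^{-j},$$
and a wall $w_j$, initially equal to $c_j$. Levels $j\le L$ use closed campaigns, all with $\lambda=C_*\log(1/\mu_L)$. Levels $j>L$ use open campaigns with $\lambda=C_*\log(1/\mu_j)$. Let $\zeta_j$ and $n_j$ come from Lemma 10. We choose the constants in the order $M$, $L\ge3$, $\mu_1$, $R$, $\delta$, $\epsilon$.

At stage $k$ we have a path from $\mathrm{Id}$ to $u_0\circ\cdots\circ u_{k-1}$, which is $\Lambda_0$-regular on $\Omega_k$. We start with the constant path. At any moment, $Z$ is the union of the windows and zones, defined below, that are reserved by enclosing operations.

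**Steps.** A *step of level $j\le L$* advances $k$ by one. Run a closed campaign of level $j$ on the thin sets between $\Omega_k$ and $\Omega_{k+1}$, and let $q_t$ be the composition of its maps. Replace $h_t$ by $h_t\circ b_t$, where
$$b_t(x)=q_t(x)+T(t,x)\,(u_k(x)-x).$$
The clock $T$ is defined as follows. Cover $\Omega_k$ by cubes of side a small constant times $r_{\Omega_k}$. For a cube with center $y$, let $T$ rise from $0$ to $1$ at a constant rate on $\{t\notin Z:W(t,y)\le2.4\}$. This set will have measure at least $1/2$. Glue these clocks with a partition of unity.

Then $b_0=\mathrm{Id}$ and $b_1=u_k$. The campaign has a bounded number of rounds. So, for small $\epsilon$, the added term changes $W$ by a negligible $O(\epsilon)$. For small $\delta$ and $\epsilon$, the new path is $1$-regular on $\Omega_{k+1}$. The step is stationary on $Z$, and has ceiling $w_j+\mu_j^2$.

**Wraps.** A round of an open campaign of level $j$ needs more thinness than a bounded number of steps provides. We therefore carry it out around a block of steps, which in the meantime run at other times.

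Choose an interval of length $3\mu_{j-L}$ adjacent to the window. Call its union with the window the *zone*. At the first stage $k$ of the block, let $F(x)$ consist of the times in that interval, outside $Z$, at which $W(t,x)\le w_{j-L}$.

Reserve the zone and run the block, up to stage $k'$. For $t$ in the zone this replaces $h_t$ by $h_t\circ b$, with $b$ independent of $t$. Now apply Lemma 9 to the stage-$k$ path, using the sets
$$V_0=\Omega_k,\qquad V_1=b(\Omega'),\qquad V_2=b(\Omega_{k'}),$$
where $\Omega'$ is halfway along the chain of thin inclusions from $\Omega_k$ to $\Omega_{k'}$. For $t$ in the zone, replace $h_t\circ b$ by $h_t\circ q_t\circ b$. Since $q_t=\mathrm{Id}$ outside the zone, the result is again a path. This is a *wrap* of level $j$.

The map $b$ is uniformly quasiconformal and $C$-regular on $\Omega_{k'}$, because it is the quotient of two regular maps from paths. So the result is $\Lambda_0$-regular, for a constant $\Lambda_0$ independent of $j$. The final insertion of $q_t$ changes $W$ by at most $\zeta_j$. Outside its window, $q$ has ceiling $w_{j-L}+2\zeta_j$.

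**The schedule.** We define blocks $\mathcal P_j$ recursively. The block $\mathcal P_1$ is a step of level $1$. The block $\mathcal P_j$ consists of $\rho_j$ copies of $\mathcal P_{j-1}$, followed by a *sweep of level $j$*.

For $j\le L$, a sweep is a step of level $j$.

For $j>L$, a sweep consists of $\rho_{j-1}$ copies of $\mathcal P_{j-2}$. During it we run an open campaign on each of $\rho_j$ equal windows covering $[0,1]$, one after another. Each window is reserved while its campaign is in progress. Each round wraps one copy of $\mathcal P_{j-L}$ that lies inside no sweep of a level strictly between $j-L$ and $j$.

There are enough such copies. The number available is
$$\rho_{j-1}\cdots\rho_{j-L+1}\ge M^{-L^2}\mu_j^{1-L},$$
and the number needed is $\rho_jn_j\le\mu_j^{-C}$. The first is larger when $L\ge C+2$ and $\mu_1$ is small.

A wrapped block has at least $2^{j-L-1}$ steps. So for small $\delta$, the inclusions $V_0\supset V_1\supset V_2$ are $\mu_j^C$-thin for every $j$, as Lemma 9 requires. Since $L\ge3$, no two wraps end at the same stage.

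We run $\mathcal P_j$ for a $j$ so large that all $J$ layers are used. Once $\Omega_k$ is empty, the operations do nothing.

**The walls.** A sweep of level $i$ uses the current value of $w_i$ in all its campaigns. At the start of that sweep we raise $w_i$ by $\mu_i^2$. We also raise $w_i$ by $\zeta_j$ at the end of each wrap of level $j\ge i+L$. We reset $w_i$ to $c_i$ at the end of each sweep of level $i+1$.

Between consecutive resets there are at most $2\rho_{i+1}$ sweeps of level $i$, and at most as many wraps of level $i+L$. At most one wrap of each higher level ends in that period, since such a wrap contains a reset. Hence, for small $\mu_1$,
$$w_i\le c_i+4\rho_{i+1}\mu_i^2+\sum_{j>i+L}\zeta_j\le c_i+2^{-i-2}.$$
So every ceiling is below $3$, and $W\le3$ almost everywhere at every stage.

**The invariant.** It remains to check that the operations are always available. We prove by induction that, at every stage, for every $i$ and $x\in\Omega_k$,
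$$|\{t:\bar W(t,x)>w_i\}|\le\mu_i.\tag{8}$$

During a sweep of level $j$, the forbidden set consists of windows of higher levels and zones of levels at least $j+L$. It does not change during the sweep, and $|Z|\le10\mu_j$. Before a window's campaign begins, the sweep acts on it only with ceilings below $c_j$. By (6), (8) and Lemma 10, the residues of the sweep therefore have total measure at most $C_2\mu_j$, with $C_2$ independent of $M$.

Fix $i$, and a time $t$ outside the currently reserved windows of levels above $i$. Go back to the last completed campaign of a level above $i$ whose window contains $t$. If there is none, go back to the start, where $W=0$. Suppose that $t$ was not in the residue of that campaign, so that $\bar W(t,x)\le2.4$ at its end. Since then, only three kinds of operation have acted at time $t$.

- Steps and campaigns of levels at most $i$. Their ceilings are at most the current $w_i$.
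- Closings of wraps of levels $j<i+L$. Their ceilings are below $c_i$.
- Insertions for wraps of levels $j\ge i+L$. Each adds at most $\zeta_j$, and raises $w_i$ by the same amount.

A reset of $w_i$ in this period can only come at the end of the very sweep of level $i+1$ that contained our campaign. This does no harm, because that sweep contains no sweep of level $i$ and no wrap of level at least $i+L$. So (6) gives $\bar W(t,x)\le w_i$.

For each level $j>i$, our campaign can belong only to the current sweep or to the last completed one. The exceptional times therefore have measure at most
$$\sum_{j>i}(2C_2+1)\mu_j,$$
which is at most $\mu_i$ for large $M$. This proves (8).

By (8), the closing sets of level $j$ have measure at least $3\mu_{j-L}-\mu_{j-L}-C\mu_j\ge\mu_j$.

Finally, every step ends with $\int\psi_0(W)\le C\mu_1$, where $\psi_0$ is the function shared by the closed levels. At most one wrap ends before the next step, and it adds at most $\zeta_j$. Also $|G(1)-I|\le C\epsilon$, and $C\mu_1\le\mu_L^{1/3}/2$ for small $\mu_1$. So the hypothesis of the next closed campaign holds, and its clock has the required set of times.

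The final path ends at $u_0\circ\cdots\circ u_{J-1}$ and has $W\le3$. By Lemma 5 its strain is at most $\eta$. ∎

## 7. Discussion

Theorem 1 says that, near the identity, good conditioning is all that continuous depth requires. The target may oscillate at every scale, and the strain needed to generate it does not grow with the number of scales. Corollary 2 adds that there are no intermediate rates. A map either has no factorization into $K_0$-quasiconformal layers, or has factorizations at the rate $1/m$.

The result has two limitations. First, it is local in the dilatation. For large $K$, it shows that embedding in a flow is equivalent to Gehring's factorization problem, but we do not address that problem here. McMillan's examples show that, on closed manifolds, some restriction is necessary. Second, the constant $K_0$ that the proof gives is extremely close to $1$. In the plane, a $K$-quasiconformal map is generated with strain $O(\log K)$. We do not know whether this holds for $d\ge3$ as $K\to1$.

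## Appendix A. Proof of Lemma 4

We use Reshetnyak's stability theorem (Reshetnyak, 1994) in the following form. For each $\theta>0$ there is a $K_0>1$ such that, on every ball, the mean of $|Dh-A|$ is at most $\theta|A|$ for some linear similarity $A$.

Put $F(x,s)=(h*\varphi_s)(x)$, $A(x,s)=D_xF$ and $s_1=1/n$. At scale $s$, the derivatives of $F$ up to order three are within relative error $C\theta$ of those of a similarity independent of $s$.

For a bounded open set $\Omega$, use a regularized distance (Stein, 1970) to choose a smooth function $\rho\asymp\max(r_\Omega,s_1)$ with the following properties:

- $|D^j\rho|\le C\rho^{1-j}$ for $1\le j\le3$;
- $\rho=s_1$ off $\Omega$.

Put $g_\Omega(x)=F(x,\rho(x))$. Then $Dg_\Omega=(I+O(\theta))A(x,\max(r_\Omega(x)/4,s_1))$. So $g_\Omega$ is a proper local diffeomorphism, and hence a diffeomorphism. It is $(1+C\theta)$-quasiconformal, and $C\theta$-regular on $\Omega$.

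Let $\epsilon'\gg\theta$. Call $(x,s)$ *bad* if $s_1\le s\le r_\Omega(x)/4$ and
$$|A(x,s)A(x,r_\Omega(x)/4)^{-1}-I|>\epsilon'.$$
Let $\Omega'$ be the union of the balls $B(x,8s)$ over the bad pairs. For a bad pair, the mean of $|Dh-A|$ over $B(x,s)$ is at least $c\epsilon'|A|$, where $A$ is the similarity for a Whitney ball at $x$. By the Vitali covering lemma, $\Omega'$ is $C\theta/\epsilon'$-thin in $\Omega$.

A pair with $s\ge r_{\Omega'}(x)/4$ is not bad. Hence $Dg_{\Omega'}=(I+O(\epsilon'))Dg_\Omega$. It follows that $u=g_\Omega^{-1}\circ g_{\Omega'}$ equals the identity off $\Omega$, satisfies $\|u-\mathrm{Id}\|_L\le C\epsilon'$, and is $C\theta$-regular on $\Omega'$.

Iterate, starting from $\Omega_0=B(0,n)$. The inradius shrinks geometrically, so the sets eventually become empty, and $g_\emptyset=h*\varphi_{1/n}$. The partial compositions are $g_{\Omega_0}^{-1}\circ g_\Omega$, so they are $(1+C\theta)$-quasiconformal. Group the steps $R$ at a time, choose $\epsilon'$ and then $\theta$ small, and put $g_n=g_{\Omega_0}$. ∎

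## Appendix B. Proof of Lemma 5

Let $\gamma(x)=(|x|-1)_+^8$, and define the convex function
$$f(S)=\min_{a\in\mathbb R}\operatorname{tr}\gamma(S-aI).$$
Where $f>0$, the minimizer is unique and nondegenerate, so $f$ is $C^3$ there. Let $N$ be the gauge of the symmetric convex body $\{f\le(2d)^{-8}\}$ in the traceless symmetric matrices. Multiply it by a constant at the end, so that $N\le4$ implies $|S|\le\eta$.

On the boundary of the body, $\sigma$ is a positive multiple of $\gamma'(S-aI)$. The eigenvalues $y_i$ of $S-aI$ satisfy $|y_i|\le1+1/(2d)$. At least one exceeds $1$, and at least one is below $-1$. Since $\sum y_i=-da$, we get $|a|\le1-3/(2d)$. So whenever $\gamma'(y_i)\ne0$, the eigenvalue $y_i+a$ of $S$ has the same sign and has modulus at least $1/d$. This gives the first inequality.

The Hessian of $f$ is at most that of $\operatorname{tr}\gamma(S-aI)$ with $a$ fixed. The divided differences of $\gamma'$ are at most $\gamma''(y_i)+\gamma''(y_j)$. In an eigenbasis, therefore,
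$$D^2f[\nu\otimes\nu,\nu\otimes\nu]\le2\sum_i\gamma''(y_i)\nu_i^2\le C|\sigma\nu|^{6/7}.$$
For a gauge, $D^2N[Y,Y]\le C(D^2f[Y,Y]+(\sigma:Y)^2)$. The second inequality follows by homogeneity. ∎

## Appendix C. Proof of Lemma 8

We first show that, if $|E|=1$, there is a field $Y$ with $|Y|\le1$, $|DY|\le1$ and $\operatorname{div}Y\ge c_0$ almost everywhere on $E$. Here $c_0>0$ depends only on $d$.

Suppose not. The divergences of such fields form a weak* compact convex set in $L^\infty(E)$. By separation, there is an $f\ge0$, supported on $E$, with $\int f=1$ and $\int f\operatorname{div}Y\le c_0$ for all these fields. By the Hahn–Banach and Riesz theorems, there are measures $m_0,m_1$ of total mass at most $c_0$ such that
$$\int f\operatorname{div}Y=\int Y\cdot dm_0+\int DY:dm_1$$
for all $C^1$ fields that vanish at infinity together with their derivatives.

Test this with $Y=\nabla\Delta^{-1}k$, where $k$ is a radial bump of integral one on a ball $B(x,s)$. Outside the ball, $Y$ and $DY$ are the first and second derivatives of the Newton kernel. It follows that the maximal function of $f$ is bounded by a constant times the sum of three terms: the order-one Riesz potential of $|m_0|$, the maximal truncated singular integral of $m_1$, and the maximal function of $m_1$.

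The weak-type bounds for these operators (Stein, 1970) show that the maximal function of $f$ exceeds any fixed level only on a set of measure $O(c_0)$. But $\{f>1/2\}$ carries at least half the mass of $f$. So the Calderón–Zygmund cubes at height $1/2$ have total measure at least $2^{-d}$. This is a contradiction for small $c_0$.

By scaling, any $E$ of finite measure has a field with $|DY|\le C$, $|Y|\le C|E|^{1/d}$ and $\operatorname{div}Y\ge4$ on $E$. Apply this to the part of $V'$ in each enlarged Whitney cube of $V$, and glue with a partition of unity. The result has $|Y|\le C\delta^{1/d}r_V$ and $|DY|\le C$, with $\operatorname{div}Y\ge4-C\delta^{1/d}$ on $V'$.

Finally, mollify on $V'$ at scale a small constant times the regularized distance to its complement. This changes the lower bound on the divergence by less than $1$, and gives the bounds on the higher derivatives. ∎
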